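# Ranking to a Foregone Conclusion: The Budget Needed to Dictate a Leaderboard

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic evaluation, each model is scored on a prefix of a shared item queue, and an allocation policy chooses the prefix lengths. We ask how much control this choice alone gives over the final ranking. For $K$ equally good models with independent Gaussian scores, any prescribed ranking can be produced with $\Theta(K^3)$ evaluations by an oracle that sees the scores in advance, and with $\Theta(K^4)$ evaluations by a policy that does not. Below these thresholds, with $b$ evaluations per model, the best Kendall correlation with the prescribed ranking is $1-\Theta(b^{-1/2})$ and $1-\Theta(b^{-1/3})$, respectively. Shared item difficulty makes such control polynomially cheaper, and we determine both exponents at every level of correlation. All of these rates come with matching lower bounds.

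## 1 Introduction

Evaluating every model on every item is expensive. Zouhar et al. (2026) therefore let a policy decide how far each model advances along a common item queue, and report that WMT 2026 adopted dynamic sampling. As a reference point, they consider an *oracle* that knows all scores and allocates the budget so that the estimated ranking agrees with the true one. They study the computational hardness of this oracle and approximate it greedily.

It remains unknown what the oracle can achieve. A running mean fluctuates, so choosing where to stop it partly chooses its value. We ask: **if all models are equally good, how large a budget lets the allocator choose their ranking?** The allocator cannot alter, reorder or discard any collected score. In this work we:

- determine the best attainable Kendall correlation up to constant factors for independent scores, with and without look-ahead (Section 3.3),
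- determine the exponents under shared item difficulty, where the oracle has three regimes and online policies have two (Section 3.4),
- deduce that the oracle recovers the true ranking with $O(K^3)$ evaluations, however small the gaps between models are (Section 3.5),
- give simple allocation rules that attain these rates (Section 4).

## 2 Related Work

**Optional stopping.** Sampling one population until a desired conclusion appears is a classical concern (Robbins, 1952; Anscombe, 1954). Shin et al. (2019) study the bias of individual sample means under adaptive sampling and stopping. To our knowledge, no rate was known for forcing a joint ordering of many means.

**Leaderboard manipulation.** Singh et al. (2025) document private testing and sampling asymmetries. Gordienko et al. (2026) quantify how many tasks a developer must train on to reach first place. Khosravi and Huo (2026) give rank confidence statements that are valid under any stopping rule. We study the ranking by point estimates when only the sample sizes are manipulated.

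**Monotone subsequences.** The closest mathematical problem is to select a monotone subsequence of length $K$ from i.i.d. draws. This takes about $K^2/4$ draws with look-ahead (Logan and Shepp, 1977; Vershik and Kerov, 1977) and $K^2/2$ without it (Samuels and Steele, 1981; Arlotto et al., 2016). We borrow acceptance windows and a first-moment count (Hammersley, 1972) from this literature. With running means, both exponents change, and look-ahead is worth a factor of $K$.

**Persistence.** Mallein and Miłoś (2018) establish the decay exponent for the probability that one Brownian motion stays above a frozen independent one. Section 3.4 relies on their theorem.

## 3 Which Rankings Can Allocation Produce?

### 3.1 Problem statement

There are $K\ge2$ models and a budget $B=bK$, with $b\ge1$. As in Zouhar et al. (2026), the score of model $m$ on item $x$ is

$$r_{x,m}=q_m+d_x+\varepsilon_{x,m}.$$

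Let $\hat\mu_m(n)$ be the mean score of model $m$ on the first $n$ items. An *allocation* is a vector of positive integers $(n_1,\dots,n_K)$ with sum at most $B$. Models are ranked by their *estimates* $\hat\mu_m(n_m)$.

**Assumption 1: Gaussian scores.** The queue is unlimited. The variables $d_x\sim\mathcal N(0,\beta^2)$ and $\varepsilon_{x,m}\sim\mathcal N(0,1)$ are all independent.

**Assumption 2: Tied models.** All $q_m$ equal $0$. We relax this in Section 3.5.

### 3.2 Objective of the allocator

Label the models so that the target ranking is $1,2,\dots,K$. Let $\mathrm{Inv}$ count the pairs $m<m'$ with $\hat\mu_m(n_m)<\hat\mu_{m'}(n_{m'})$. Kendall's correlation with the target satisfies

$$1-\tau=\frac{4\,\mathrm{Inv}}{K(K-1)}.$$

For any positive weights, the weighted correlation $\tau_\omega$ equals $1$ exactly when $\tau=1$.

We compare two allocators, both of which know the target:

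- The **oracle** sees all scores before choosing an allocation.
- An **online policy** chooses the next model to evaluate, or stops, using only the scores collected so far and its own randomness.

The probability of *attaining* an outcome refers to the best allocator of the given type.

### 3.3 Independent Scores

**Theorem 1** (Cubic and quartic laws, proof in Appendix A): Let $\beta=0$. Put $\kappa=2$ for the oracle and $\kappa=3$ for online policies, and let $\lambda=b^{-1/\kappa}$. There are absolute constants $c,C>0$ such that:

- (a) $\tau=1$ is attained with probability at least $1-C(K^\kappa/b)^{1/3}$;
- (b) $1-\tau\le C\lambda$ is attained with probability at least $1-Ce^{-c\lambda K}$;
- (c) $1-\tau\le c\lambda$ is attained with probability at most $Ce^{-c\lambda K}$.

By (a) and (c), the threshold budget for dictating the whole ranking has order $K^{\kappa+1}$. By (b), a correlation of $0.99$ needs only a bounded average number of items per model as $K$ grows.

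### 3.4 Shared Item Difficulty

Let $W$ and $D$ be independent standard Brownian motions. Given $D$, the probability that $W+\beta D$ stays above $-1$ until time $R$ is $R^{-\gamma+o(1)}$ (Mallein and Miłoś, 2018; see Appendix A.3 for the precise statement). The exponent $\gamma=\gamma(\beta)$ is deterministic. It increases strictly and continuously from $\gamma(0)=1/2$ to infinity. Define

$$\kappa_{\rm oracle}=\max\Big\{\frac{3}{2\gamma}-1,\ \frac23+\frac1{2\gamma},\ 1\Big\},\qquad \kappa_{\rm online}=\max\Big\{\frac3{2\gamma},\ 1+\frac1{2\gamma}\Big\}.$$

**Theorem 2** (Exponents for correlated models, proof in Appendix A): Fix $\beta\ge0$, a type of allocator with exponent $\kappa$, and numbers $0<\kappa_-<\kappa<\kappa_+$. There are constants $c,C>0$ such that, as $b\to\infty$ with $K=K(b)$ arbitrary:

- (a) $1-\tau\le Cb^{-1/\kappa_+}$ is attained with probability tending to $1$, and so is $\tau=1$ if $b\ge K^{\kappa_+}$;
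- (b) if $b\le K^{\kappa_-}$, then $1-\tau\le cb^{-1/\kappa_-}$ is attained with probability tending to $0$.

The threshold budget is thus $K^{\kappa+1+o(1)}$ (Table 1). Any $\beta>0$ lowers both exponents, and look-ahead always saves a power of $K$.

| Range of $\gamma$ | Oracle | Online |
|---|---|---|
| $1/2$ (independent scores) | $3$ | $4$ |
| $[1/2,\,3/5]$ | $3/(2\gamma)$ | $1+3/(2\gamma)$ |
| $[3/5,\,1]$ | $5/3+1/(2\gamma)$ | $1+3/(2\gamma)$ |
| $[1,\,3/2]$ | $5/3+1/(2\gamma)$ | $2+1/(2\gamma)$ |
| $[3/2,\,\infty)$ | $2$ | $2+1/(2\gamma)$ |

Table 1: Exponent of $K$ in the budget needed to dictate the whole ranking.

### 3.5 Unequal Models

**Corollary 1** (Beyond exact ties, proof in Appendix A):

- (i) If $q_1\ge\dots\ge q_K$, the oracle guarantees in Theorems 1(a,b) and 2(a) hold regardless of the gaps.
- (ii) Theorem 1(a,b) holds for both allocators whenever all $|q_m|\le B^{-1/2}$, even if the $q_m$ are unknown and disagree with the target.

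## 4 Algorithms

Both allocators stop each model when its mean enters a window just below a *ceiling* $y_m$. Ceilings are of one of two kinds:

- *fixed*: $y_m=-(m-1)h/K$;
- *chained*: $y_1=0$ and $y_m=\hat\mu_{m-1}(n_{m-1})$.

> **Hyperparameters**: band $h\in(0,1]$, horizon $H\ge1$, width function $w(s)\le h$
>
> For $m=1,\dots,K$:
> 1. Find the least real $s\le H$ such that $\hat\mu_m(n)\in[y_m-w(s),\,y_m)$ for some $n\le s$.
> 2. If it exists, set $s_m\leftarrow s$ and $n_m\leftarrow n$.
> 3. Otherwise *abandon* the model: set $s_m\leftarrow H$ and $n_m\leftarrow\lfloor H\rfloor$.

Algorithm 1: The window rule. A run that would exceed the budget is cut short and counts as a failure.

### 4.1 Algorithm: Constant windows

With $w(s)=w$, the rule is online. The following informal calculation explains its cost for $\beta=0$. A running mean misses a window of width $w$ near zero for $B$ steps with probability about $w^{-1/3}B^{-1/2}$, typically because it leaves on a long excursion. Disjoint windows in a band of width $B^{-1/2}$ have $w=B^{-1/2}/K$. The expected number of failures is then $(K^4/B)^{1/3}$.

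### 4.2 Algorithm: Growing windows

The oracle uses $w(s)=sh/H$. When a model is about to leave on a long excursion, this rule accepts an earlier and less precise value. Informally, the remaining obstacle is a model that misses the entire band. This has probability about $B^{-1/3}$ per model, which gives the cubic law.

## 5 Conclusion

The choice of sample sizes alone can dictate the ranking of tied models, and we have determined the order of the budget this takes. The optimal oracle also overstates what can be learned. On independent scores its loss falls at the familiar rate $b^{-1/2}$, and then to zero, even when the data contain no information about the target.

**Recommendations:** Report oracle results alongside a control in which the oracle aims at a random ranking. Fix the allocation and stopping rules in advance and make them symmetric in the model labels. On tied models, such rules return a uniformly random ranking.

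## Limitations

The results concern Gaussian scores, plain means and an unlimited queue. We do not treat discrete scores, or the linear estimator of Zouhar et al. (2026). Constants are not optimized, and we run no experiments. Theorem 2 identifies exponents only, in terms of a function $\gamma$ for which we know no closed form.

## Ethics statement

The window rule could be used to manipulate an evaluation. It requires discretion over individual models, which the recommendations above remove.

## A Proofs and Formalization Details

Write $\hat\mu_m(n)=Z_m(n)/n$, where $Z_m=W_m+\beta D$ and $D,W_1,\dots,W_K$ are independent standard Brownian motions. We drop $m$ when discussing one model. Let $P_D$ and $E_D$ denote conditioning on $D$. Under $P_D$ the models are i.i.d., and $\hat\mu(n)$ has density at most $\sqrt n$. For an interval $I$, let $T_I=\min\{n\ge1:\hat\mu(n)\in I\}$. Constants $c,C$ may change between occurrences.

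We use two Chernoff bounds for a sum $S$ of independent $[0,1]$-valued variables: $P(S\ge2\mu)\le e^{-\mu/3}$ if $ES\le\mu$, and $P(S\le\mu/2)\le e^{-\mu/8}$ if $ES\ge\mu$. We also use the following standard facts, for $x,y,H>0$:

$$P(W(v)<x+yv\ \ \forall v\ge0)=1-e^{-2xy},\tag{1}$$

$$P(W(v)<x\ \ \forall v\le H)\ge c\min(1,x/\sqrt H),\tag{2}$$

$$P(\exists v\ge H:\ W(v)\ge yv)\le2e^{-y^2H/2}.\tag{3}$$

### A.1 Attaining the target

**Lemma 1** (Hitting a strip): Let $X$ be a random walk with $\mathcal N(-y,1)$ steps and a given start $X_0$. Let $0<\eta\le1$ and $T=\min\{k\ge1:|X_k|<\eta\}$. For all $s>0$,

$$P(T>s)\le C(|X_0|+1/\eta)(|y|+s^{-1/2}).$$

**Proof**: Put $\theta=4|y|+s^{-1/2}$. We may assume $\theta\le1$, since otherwise the bound is trivial. Let $g(v)=e^{-\theta|v|}$, and let $G$ be standard normal with density $\varphi$. For $u\ge0$,

$$Eg(u+G)=e^{\theta^2/2}g(u)-\int_0^\infty2\sinh(\theta v)\,\varphi(u+v)\,dv\ \ge\ e^{\theta^2/2}g(u)-C\theta\varphi(u),$$

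because $\varphi(u+v)\le\varphi(u)e^{-v^2/2}$ and $\sinh(\theta v)\le\theta\sinh v$. By symmetry, the resulting inequality holds for all real $u$. Moreover,

$$P(|u+G|<\eta)=\varphi(u)\int_{-\eta}^{\eta}e^{uv-v^2/2}\,dv\ge\eta\varphi(u).$$

Take $u=X_k-y$ and use $g(u)\ge e^{-\theta^2/4}g(X_k)$. This gives

$$e^{-\theta^2/4}E[g(X_{k+1})\mid X_k]\ge g(X_k)-\frac{C\theta}{\eta}P(|X_{k+1}|<\eta\mid X_k).$$

Multiply by $e^{-\theta^2k/4}\mathbf 1\{T>k\}$, take expectations and sum over $k$. Since $g\le1$ and $\sum_kP(T=k+1)\le1$, we obtain

$$Ee^{-\theta^2T/4}\ge g(X_0)-C\theta/\eta\ge1-\theta(|X_0|+C/\eta).$$

On $\{T>s\}$ we have $1-e^{-\theta^2T/4}\ge1-e^{-1/4}$, so Markov's inequality finishes the proof. ■

**Lemma 2** (Hitting a window): Let $\beta=0$, and let $I$ have length $w\le1$ and centre $y$. Then

$$P(T_I>s)\le Cw^{-1/3}(|y|+s^{-1/2}).$$

**Proof**: We may assume $s\ge4w^{-2/3}$ and $|y|\le w^{1/3}$, since otherwise the bound is trivial. Let $n_0=\lceil w^{-2/3}\rceil\le s/2$ and $X_k=Z(n_0+k)-(n_0+k)y$. With $\eta=w^{1/3}/2$, the event $|X_k|<\eta$ implies $\hat\mu(n_0+k)\in I$. Also $E|X_0|\le\sqrt{n_0}+n_0|y|\le4w^{-1/3}$. Apply Lemma 1 with time $s/2$ and average over $X_0$. ■

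For Algorithm 1, put $U_m=s_m/H$ and $\Sigma=\sum_mU_m$. The cost is at most $H\Sigma$. Define

$$F(w,s)=\sup_{y\in[-h,0]}P_D(T_{[y-w,y)}>s),\qquad \bar U=\frac1H\int_0^HF(w(s),s)\,ds.$$

The function $F$ is nonincreasing in both arguments. For any given ceiling in $[-h,0]$, we have $E_DU_m\le\bar U$.

**Lemma 3** (Guarantees of the window rule):

- (a) With fixed ceilings, $\mathrm{Inv}\le2K\Sigma$ for growing windows, and $\mathrm{Inv}\le K\Sigma+K^2w/h$ for constant windows.
- (b) Use growing windows with chained ceilings, or constant windows $w\le h/K$ with fixed ceilings. For $0<u\le1$, with $P_D$-probability at least $1-K\bar U/u$, both $\Sigma<u$ and $\mathrm{Inv}=0$.

**Proof**: (a) At most $\Sigma$ models are abandoned, and they take part in at most $K\Sigma$ inversions. If $m<m'$ are inverted and neither is abandoned, then $y_m-w(s_m)<y_{m'}$, so $m'-m<Kw(s_m)/h$. Sum over $m$.

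(b) Let $\Sigma_m=U_1+\dots+U_m$. If $\Sigma_{m-1}<1$, no earlier model was abandoned and $y_m\in[-h,0]$. For chained ceilings, this holds because model $i$ lowers the ceiling by at most $hU_i$. Model $m$ is independent of the earlier ones under $P_D$. Hence $\Sigma'=\sum_mU_m\mathbf 1\{\Sigma_{m-1}<1\}$ satisfies $E_D\Sigma'\le K\bar U$. If $\Sigma'<u$, induction gives $\Sigma=\Sigma'$. Then no model is abandoned, and the estimates decrease. Apply Markov's inequality. ■

**Proof of Theorem 1(a,b)**: Take $h=H^{-1/2}$. Lemma 2 gives $F(w,s)\le Cw^{-1/3}s^{-1/2}$ for $s\le H$. Integrating,

$$\bar U\le CH^{-1/3}\ \ \text{(growing)},\qquad \bar U\le Cw^{-1/3}H^{-1/2}\ \ \text{(constant)}.\tag{4}$$

For (a), apply Lemma 3(b) with $H=B$, $u=1$ and, online, $w=h/K$. The failure probability is at most $CKB^{-1/3}$ for the oracle and $CK^{4/3}B^{-1/3}$ online.

For (b), use fixed ceilings and, online, $w=h^{3/2}$. By (4), $\bar U\le C_1H^{-1/(\kappa+1)}$ in both cases. Set $H=(b/(2C_1))^{(\kappa+1)/\kappa}$. If $H<1$, then $\lambda\ge c$ and the claim is trivial. Otherwise, since the $U_m$ are independent,

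$$\Sigma\le2C_1KH^{-1/(\kappa+1)}$$

with probability at least $1-e^{-c\lambda K}$. On this event the cost is at most $bK$, and Lemma 3(a) gives $\mathrm{Inv}\le C\lambda K^2$. ■

### A.2 Limits of allocation

**Lemma 4** (Short prefixes cannot be sorted): Fix $k$ models, an interval $I$, reals $t>0$ and $V\ge0$, and an integer $1\le j\le k$. Consider the event that some $j$ of these models have prefixes of length at most $t$ whose means lie in $I$ and form at most $V$ inversions. Its $P_D$-probability is at most

$$\left(\frac{e^3k(V+j)\,|I|\,t^{3/2}}{j^3}\right)^j.$$

**Proof**: There are at most $(ek/j)^jt^j$ choices of models and prefix lengths. For each choice, the joint density of the means is at most $t^{j/2}$. Counting inversion tables shows that at most $\binom{\lfloor V\rfloor+j}{j}\le(e(V+j)/j)^j$ orderings have at most $V$ inversions. Each ordering occupies volume $|I|^j/j!\le(e|I|/j)^j$. Multiply these bounds. ■

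A *$k$-block* is a set of models $\{ik+1,\dots,(i+1)k\}\subseteq\{1,\dots,K\}$.

**Lemma 5** (Crowded intervals): If an interval $I$ contains at least $4k$ estimates, then some $k$-block has at most $\mathrm{Inv}/k$ estimates outside $I$.

**Proof**: Among the models with estimates in $I$, set aside the $k$ with the smallest labels and the $k$ with the largest. The rest span at least $2k$ consecutive labels, and this range contains a $k$-block. A model of that block with an estimate above $I$ is inverted with the first $k$ models set aside. A model with an estimate below $I$ is inverted with the last $k$. ■

Fix an interval $I\subseteq[0,\infty)$, a real $t>0$ and a horizon $H\in(0,\infty]$. We say that a model

- is *low* if $Z(t)\le-\sqrt t$;
- *sinks* if $Z(n)-Z(t)<\sqrt t+n\inf I$ for all integers $t<n\le H$;
- is a *miss* of an allocation if its estimate is outside $I$ or $n_m>H$.

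Let $a$ and $p$ be the $P_D$-probabilities of being low and of sinking. A low model that sinks is a miss whenever $n_m>t$. Intervals in $(-\infty,0]$ are handled by changing all signs.

**Lemma 6** (Unavoidable misses): Fix a $k$-block. Each of the following holds with $P_D$-probability at least $1-3e^{-kap/32}$.

- (i) If $|I|t^{3/2}\le a/2$, every allocation has at least $kap/8$ misses in the block.
- (ii) If $\rho\ge0$ and $(\rho+1)|I|t^{3/2}\le10^{-5}a^3k$, any given online policy has $\mathrm{Inv}>\rho k$ or at least $kap/8$ misses in the block.

**Proof**: (i) A model is low and has $T_I>t$ with probability at least $a-|I|t^{3/2}\ge a/2$. Independently, it sinks with probability $p$. If all of this happens, it is a miss of every allocation. Apply the Chernoff bound.

(ii) Outside an event of probability $2e^{-ak/8}$, two things hold. First, at least $ak/2$ models of the block are low. Second, the event of Lemma 4 does not occur for $j=\lceil ak/8\rceil$ and $V=\rho k$. Indeed, the bound of Lemma 4 is at most $(512e^3\cdot10^{-5})^j\le e^{-j}$.

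Suppose in addition that $\mathrm{Inv}\le\rho k$ and that there are fewer than $kap/8$ misses. Among the models of the block with $n_m\le t$, fewer than $ak/8$ have estimates in $I$, and fewer than $ak/8$ have estimates outside $I$. So the policy *opens* at least $j'=\lceil ak/4\rceil$ low models of the block, meaning that it evaluates them beyond item $t$. Fewer than $pj'/2$ of the opened low models sink, since each that does is a miss.

We bound the probability of this last event. Condition on $D$, the policy's randomness, all paths up to time $t$, and the entire paths of all models other than the low models of the block. Whenever the policy opens one of these low models, reveal the rest of its path. The next one to be opened is determined by the information revealed so far, and its increments after $t$ are independent of that information.

The sinking indicators, in order of opening, are therefore the beginning of an i.i.d. Bernoulli$(p)$ sequence. Its first $j'$ terms sum to less than $pj'/2$ with probability at most $e^{-kap/32}$. ■

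**Proof of Theorem 1(c)**: Here $a=P(G\le-1)$ is an absolute constant. Put $\alpha=2/(\kappa+1)$, so that $\alpha\ge1/2$ and $2-\alpha=\kappa\alpha$. Let $h=2^{-J}$ and $H=h^{-2}$, where $J\ge1$ is chosen below so that $h^\alpha\asymp\lambda$. We may assume that $Kh^\alpha$ exceeds a large constant, since otherwise the claim is trivial.

Cover the real line by the following intervals and their reflections:

$$I_0=[0,h],\qquad I_i=[2^{i-1}h,2^ih]\ \ (1\le i\le J),\qquad I_{J+1}=[1,\infty).$$

Put $\ell_i=2^ih$, $k_i=\lfloor2^{-i/8}K/100\rfloor$ and $\rho_i=k_i\ell_i^\alpha$. Since $2^{-i/8}\ge h^\alpha/2$, we have

$$k_i\ge2^{-i/8}K/200,\qquad \rho_i\ge2^{3i/8}Kh^\alpha/200\ge1,\qquad 8\sum_ik_i<K.\tag{5}$$

*Claim.* There is an absolute constant $c_1>0$ with the following property. For each $i$ and each $k_i$-block, with probability at least $1-3e^{-c_1\rho_i}$, either $\mathrm{Inv}>k_i\rho_i$ or the block has at least $c_1\rho_i$ misses for $I_i$.

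For $i\le J$, (1) and (2) give $p\ge c\min(1,\ell_i\sqrt t)$. For the oracle, apply Lemma 6(i) with $t=c\ell_i^{-2/3}$. Online, apply Lemma 6(ii) with $\rho=\rho_i$ and $t=c/\ell_i$. In both cases $p\ge c\ell_i^\alpha$, which proves the claim for these $i$. For $i=J+1$, apply (1) after time $1$ on the event $W(1)\le0$. A running mean never enters $I_{J+1}$ with probability at least $(1-e^{-2})/2$, and the Chernoff bound proves the claim.

By (5) and a union bound, the conclusion of the claim holds for all blocks and all intervals $\pm I_i$ with probability at least $1-Ce^{-cKh^\alpha}$.

Now choose the smallest $J\ge1$ with $bh^{\kappa\alpha}\le c_1/400$. Then $h^\alpha\asymp\lambda$, and the number of models with $n_m>H$ is at most $Kbh^2\le c_1\rho_i/2$ for every $i$. By (5), some interval $\pm I_i$ contains at least $4k_i$ estimates. Lemma 5 and the claim then give

$$\mathrm{Inv}\ge\min(1,c_1/2)\,k_i\rho_i\ge c\lambda K^2.\qquad■$$

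### A.3 Correlated models

We use Theorems 1.1 and 1.5 of Mallein and Miłoś (2018). They state that if $\inf g>0$ and $\log g(R)=o(\log R)$, then almost surely, as $R\to\infty$,

$$P_D\big(Z(v)\ge-g(R)\ \ \forall v\le R,\ \ Z(R)>0\big)=R^{-\gamma+o(1)}.$$

They also show that $\gamma$ is symmetric and convex in $\beta$, with $\gamma(\beta)>\gamma(0)=1/2$ for $\beta\ne0$.

Both conditions in the event are increasing in $W$. By the FKG inequality (their Fact 2.1), dropping the condition $Z(R)>0$ increases the probability by a factor of at most $1/P_D(Z(R)>0)$. The law of this factor does not depend on $R$. By scaling and symmetry, for either sign and any deterministic $t=t(R)>0$,

$$P_D\big(\pm(Z(t+v)-Z(t))\le g(R)\sqrt t\ \ \forall v\le Rt\big)=R^{-\gamma+o(1)}.\tag{6}$$

In (6) and below, $o(1)$ denotes convergence to zero in probability. "With high probability" means with probability tending to $1$. Constants may now depend on all fixed parameters.

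**Lemma 7** (Hitting a window given the item difficulties): Fix $\xi,\theta,\sigma>0$. Let $h=N^{-\xi}$, $w=N^{-3\theta/2}\le h$ and $s=N^\sigma$. As $N\to\infty$,

$$F(w,s)\le N^{-\gamma(\min(\sigma,2\xi)-\theta)+o(1)}.$$

**Proof**: By monotonicity and $F\le1$, we may assume $\theta<\sigma\le2\xi$. Fix $0<\epsilon<\sigma-\theta$, an integer $M$ with $M\epsilon/2\ge3\theta/2+\gamma\sigma+1$, and an integer $L>2M$. Put

$$\delta=\frac{\sigma-\theta-\epsilon}{L+2},\qquad t_i=N^{\theta+\epsilon+i\delta},$$

so that $t_{L+2}=s$. Call the intervals $[t_i,t_{i+1}]$ with $0\le i<L$ *epochs*. For large $N$, each is longer than $t_0+1$.

Every window in the definition of $F$ contains an open grid interval $(jw/2,(j+1)w/2)\subseteq[-2h,0]$ with $j$ an integer. There are at most $4/w$ such intervals. Fix one, $I$, with centre $y$. An epoch is *crossed* if $Z(v)=vy$ at some real time $v$ in it.

*Step 1: Many crossings force a hit.* In this step we do not condition on $D$, so $Z/\sqrt{1+\beta^2}$ is a standard Brownian motion. Let $\nu$ be the first crossing time in an epoch. Apply Lemma 1 to the walk $(Z(n)-ny)/\sqrt{1+\beta^2}$ from $n=\lceil\nu\rceil$, with

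$$\eta=\min\Big\{1,\ \frac{t_0w}{4\sqrt{1+\beta^2}}\Big\}.$$

Its starting point has bounded conditional mean absolute value, and entering the strip puts $\hat\mu(n)$ in $I$. Given the past up to $\nu$, the probability of no visit to $I$ during $(\nu,\nu+t_0+1]$ is therefore at most

$$C\Big(1+\frac1{t_0w}\Big)\big(h+t_0^{-1/2}\big)\le CN^{-\epsilon/2}.$$

Among $2M$ crossed epochs, $M$ are pairwise non-adjacent. The strong Markov property gives

$$P(T_I>s,\ \text{at least }2M\text{ epochs are crossed})\le2^L(CN^{-\epsilon/2})^M.$$

Sum over the grid and apply Markov's inequality. With high probability, the $P_D$-probability of this event is at most $N^{-\gamma\sigma}$ for all grid intervals simultaneously.

*Step 2: Few crossings are unlikely.* Let $\mathcal G$ be the event that $|Z(t_i)|\le\sqrt{t_i}\log N$ for all $i<L$. By Gaussian tails and Markov's inequality, $P_D(\mathcal G^c)\le N^{-\gamma\sigma}$ with high probability. During epoch $i$,

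$$|vy|\le2ht_{i+1}=2h\sqrt{t_it_{i+2}}\le2\sqrt{t_i}.$$

So on $\mathcal G$, if epoch $i$ is not crossed, then for one choice of sign

$$\pm(Z(v)-Z(t_i))\le(2+\log N)\sqrt{t_i}\quad\text{throughout the epoch.}$$

These events do not depend on $I$, and they are independent across epochs under $P_D$. By (6), each has $P_D$-probability at most $N^{-\gamma\delta+o(1)}$.

Combining the two steps, with high probability,

$$F(w,s)\le2N^{-\gamma\sigma}+2^LN^{-\gamma\delta(L-2M)+o(1)}.$$

Taking $\epsilon$ small and then $L$ large brings $\delta(L-2M)$ arbitrarily close to $\sigma-\theta$. ■

To treat both allocators together, put $\iota=0$ for the oracle and $\iota=1$ online. Then

$$\kappa=\max\Big\{1,\ \tfrac23(1+\zeta),\ 2\zeta-1\Big\},\qquad\text{where }\ \zeta=\frac\iota2+\frac3{4\gamma}.\tag{7}$$

**Proof of Theorem 2(a)**: By (7), we can choose $\xi>\max(1/2,\zeta)$ with $\kappa_+>\max\{2\xi-1,\frac23(1+\xi)\}$. Put $N=b^{1/\kappa_+}$, $H=bN$, $h=N^{-\xi}$ and, online, $w=h/N$. We first show that $N\bar U\to0$ in probability.

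Let $1/\delta$ be a large integer. The range $s\le HN^{-1-\delta}$ contributes at most $N^{-\delta}$ to $N\bar U$. Split the rest into ranges $[HN^{-u},HN^{-u+\delta}]$ with $u=\delta,2\delta,\dots,1+\delta$. By Lemma 7 and monotonicity, such a range contributes at most $N^{f(u)+\delta+o(1)}$, where

$$f(u)=1-u-\gamma\Big[\min(\kappa_++1-u,\ 2\xi)-\tfrac23(\xi+u')\Big].$$

Here $u'=u$ for the oracle and $u'=1$ online. The function $f$ is convex and continuous. We have $f(0)<0$ because $\xi>\zeta$ and $\kappa_++1>2\xi$. We have $f(1)<0$ because $\xi>1/2$ and $\kappa_+>\frac23(1+\xi)$. Thus $f+\delta<0$ on $[0,1+\delta]$ for small $\delta$, and $N\bar U\to0$.

With fixed ceilings, Markov's inequality now gives $\Sigma<K/N$ with high probability. The cost is then at most $bK$, and Lemma 3(a) gives $\mathrm{Inv}\le2K^2/N$. If $b\ge K^{\kappa_+}$, then $K\le N$, and Lemma 3(b) with $u=K/N$ gives $\tau=1$ within budget with high probability. ■

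**Proof of Theorem 2(b)**: Put $N=b^{1/\kappa_-}\le K$. By (7), we can fix $z\in(0,\zeta)$ such that one of three cases holds:

$$\text{(A) }\kappa_-<1,\qquad\text{(B) }\kappa_-<\tfrac23(1+z),\qquad\text{(C) }\kappa_-<2z-1.$$

*Case (A).* By exchangeability, we may take the target to be uniformly random and independent of the scores. There are $\binom{\lfloor B\rfloor}{K}\le(eb)^K$ allocations. As in Lemma 4, the ranking produced by each is within $K^2/N$ inversions of at most $(2eK/N)^K$ targets. Dividing by $K!$, the probability of attaining $\mathrm{Inv}\le K^2/N$ is at most $(2e^3b/N)^K\to0$.

*Setup for (B) and (C).* Put $h=N^{-z}$ and $\delta=z/J$. Since $\frac43z-\frac23\iota<1/\gamma$, we can fix an integer $J$ so large that

$$\gamma\max\big\{\delta,\ \tfrac43z-\tfrac23\iota+2\delta\big\}<1.\tag{8}$$

Cover the real line by the following intervals and their reflections, $2(J+3)$ in total:

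- the *outer* intervals $[N^\delta,\infty)$ and $[N^{-u},N^{-u+\delta}]$ for $u=0,\delta,\dots,z$;
- the *inner* interval $[0,h]$, to which we assign $u=z$.

Let $k=\lfloor K/(16(J+3))\rfloor$. Call an outcome *accurate* if $\mathrm{Inv}\le k^2/N$. It suffices to show that accurate outcomes have vanishing probability.

*Claim.* With high probability, if the outcome is accurate, each outer interval contains fewer than $4k$ estimates. In case (C), the same holds for the inner intervals.

The numbers of intervals and of $k$-blocks are bounded. By Lemma 5, it is enough to fix a nonnegative interval $I$ and a block, and to show that with high probability an accurate outcome leaves more than $k/N$ estimates of the block outside $I$. For $[N^\delta,\infty)$, this follows from (3) and Markov's inequality.

For the other intervals we use Lemma 6, with $H=\infty$ for outer intervals and $H=N^{2z}$ for the inner one. Take

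$$t=N^{\frac23(u+\iota)-\delta},\qquad\rho=k/N,\qquad R=\max\{N^\delta,\ N^{2u+\delta}/t\}.$$

Then $|I|t^{3/2}\le N^{\iota-\delta/2}$ and $\rho+1\le Ck/N$. The variable $a$ is positive, and its law does not depend on $t$. So with high probability the hypothesis of Lemma 6(i) holds for the oracle, and that of Lemma 6(ii) holds online.

A model sinks if both of the following hold:

$$Z(t+v)-Z(t)\le\sqrt t/2\quad(v\le Rt),\qquad Z(t+v)-Z(t)<vN^{-u}\quad(v\ge Rt).$$

For the inner interval the first condition suffices, because $Rt\ge H$. By (6), the first condition has $P_D$-probability $R^{-\gamma+o(1)}$. By (3) and Markov's inequality, with high probability the second fails with $P_D$-probability at most $e^{-cN^\delta}$.

Hence (8) gives $Nap\to\infty$ in probability, and also $kap\to\infty$. By Lemma 6, with high probability an accurate outcome has more than $2K/N$ misses in the block. For outer intervals, all of them are estimates outside $I$. For the inner interval in case (C), at most $B/H\le K/N$ models have $n_m>H$. This proves the claim.

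*Case (C).* By the claim, an accurate outcome would have fewer than $2(J+3)\cdot4k\le K/2$ estimates in total, which is impossible.

*Case (B).* By the claim, an accurate outcome has at least $K/2$ estimates in $[-h,h]$. Fewer than $K/4$ models have $n_m>4b$. So the event of Lemma 4 occurs for the set of all $K$ models, with $I=[-h,h]$, $t=4b$, $j=\lceil K/4\rceil$ and $V=K^2/N$. Its probability is at most $(Chb^{3/2}/N)^j$. This tends to $0$ because $hb^{3/2}/N=N^{3\kappa_-/2-1-z}\to0$. ■

### A.4 Unequal models

**Proof of Corollary 1**: (i) Apply the result for tied models to the centred scores $r_{x,m}-q_m$. If $m<m'$ and the estimate of $m$ is below that of $m'$, the same holds after centring, because $q_m\ge q_{m'}$. So every allocation has at most as many inversions on the original scores as on the centred ones.

(ii) The proof of Theorem 1(a) uses $H=B$. Part (b) is trivial unless $\lambda K\ge1$, in which case $H\le Cb/\lambda\le CB$. In both parts, $|q_m|\le Ch$. Every window is therefore centred within $Ch$ of $q_m$. Lemma 2, applied to the centred scores, still gives (4) for each model, and the rest of the proof is unchanged. ■
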